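# A Direct Proof that the Kernelized Inverse Generalized Variance is Positive Definite

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cuturi, Fukumizu and Vert that the kernelized inverse generalized variance is a positive definite kernel on molecular probability measures. Reading the kernel on components as the covariance of a Gaussian vector, and integrating over one additional real variable, we write the relevant quadratic form as the integral of a square. The argument covers every base kernel, regularization parameter and admissible base. It uses no negative definite kernels, no Schoenberg theorem, no passage between variance and Gram matrices, and no reproducing kernel Hilbert space.

**Keywords:** kernels on measures, generalized variance, Gaussian vectors, semicharacters

## 1. Introduction

Images, texts and other structured objects are often summarized by weighted lists of components, that is, by finitely supported measures. When a kernel $\kappa$ compares individual components, one would like a positive definite (p.d.) kernel on such measures that takes $\kappa$ into account (Kondor and Jebara, 2003; Cuturi and Vert, 2005). Cuturi, Fukumizu and Vert (2005) obtain one by merging the two lists and inverting a regularized determinant of their centered Gram matrix. Their main result, Theorem 7 of that paper, states that this *kernelized inverse generalized variance* (IGV) is p.d.

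Their proof starts in Euclidean space. It shows that the variance of a mixture along a fixed direction is a negative definite kernel, exponentiates it by Schoenberg's theorem (Berg et al., 1984, Theorem 3.2.2), and reaches a determinant by Gaussian integration. After regularization, a singular value decomposition transfers the result from variance matrices to Gram matrices. The Moore–Aronszajn theorem then reduces a general $\kappa$ to the Euclidean case. We know of no shorter proof in the literature. The extension by Cuturi (2009) also uses negative definiteness and Schoenberg's theorem, and refers to the original proof for the transfer to Gram matrices.

A more direct argument is known when there is no centering. The second moment matrix is linear in the measure, so its Gaussian integrand splits into one factor for each measure (Cuturi and Doucet, 2011, Section 2.5). The same splitting shows that $\det(A+B)^{-1/2}$ is a p.d. kernel on positive definite matrices (Sra, 2016, Theorem 3.10). It does not apply as it stands to the IGV, where points are centered at the mean of the mixture, which depends on both measures.

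We recover the splitting by *integrating over all possible centers*. We also work with the Gram matrix from the start, by treating it as a covariance. Each component is then represented by one random number, and the center is a single real variable. Both devices are classical elsewhere. Integrating out an unknown mean against Lebesgue measure is how Harville (1974) derives the restricted likelihood, and writing a determinant as the Laplace transform of a squared Gaussian field is standard in probability (see Le Jan, 2011). The use of a Gaussian integral for the IGV is due to Cuturi et al. (2005). Our contribution is to combine these devices so that the other stages of their proof become unnecessary.

Section 2 fixes notations and recalls one Gaussian computation. Section 3 proves the theorem. Section 4 interprets the resulting formula and shows that it also yields the Euclidean results which the original proof establishes along the way.

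## 2. Notations and Framework

We first define the matrices that enter the kernel, and then collect what we need about Gaussian vectors.

### 2.1 Molecular Measures and Centered Gram Matrices

Let $\mathcal X$ be a set and $\kappa$ a p.d. kernel on $\mathcal X$, meaning that $\kappa$ is real and symmetric and that its Gram matrices are positive semidefinite. We write $\mathrm{Mol}^1_+(\mathcal X)$ for the set of finitely supported probability measures on $\mathcal X$, and $m[f]$ for $\int f\,dm$. For a probability measure $m$, a square-integrable function $f$ and $t\in\mathbb R$, expanding the square gives

$$m\big[(f-t)^2\big]=m\big[(f-m[f])^2\big]+(t-m[f])^2. \tag{1}$$

An *admissible base* of $m\in\mathrm{Mol}^1_+(\mathcal X)$ is a list $\gamma=(x_i,a_i)_{i=1}^d$ with $a_i>0$ and $m=\sum_i a_i\delta_{x_i}$. Points may be repeated. With $\mathbb 1_{d,d}$ the $d\times d$ matrix of ones, we set

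$$\Delta_\gamma=\operatorname{diag}(a_1,\dots,a_d),\qquad P_\gamma=I_d-\mathbb 1_{d,d}\Delta_\gamma,\qquad \tilde{\mathcal K}_\gamma=P_\gamma\,[\kappa(x_i,x_j)]_{i,j}\,P_\gamma^\top .$$

The matrix $P_\gamma$ subtracts the weighted mean $\sum_j a_jv_j$ from each coordinate of a vector $v$, and $\tilde{\mathcal K}_\gamma$ is the centered Gram matrix of $\gamma$.

### 2.2 Gaussian Vectors

A centered Gaussian vector is a linear image $Bg$ of a vector $g$ of independent standard normal variables. Its law depends only on its covariance $BB^\top$. Every positive semidefinite matrix $C$, singular or not, occurs as such a covariance, by taking $B=C^{1/2}$.

**Lemma 1** *If $W$ is a centered Gaussian vector of $\mathbb R^d$ with covariance $C$, then*
$$\mathbb E\,e^{-\|W\|^2/2}=\det(C+I_d)^{-1/2}.$$

**Proof** In an orthonormal eigenbasis of $C$, with eigenvalues $\lambda_i\ge0$, the vector $W$ has the law of $(\sqrt{\lambda_i}\,g_i)_{i=1}^d$. The expectation is therefore the product over $i$ of $(2\pi)^{-1/2}\int_{\mathbb R} e^{-(1+\lambda_i)u^2/2}\,du=(1+\lambda_i)^{-1/2}$. ■

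## 3. Positive Definiteness of the Kernelized IGV

The following statement is Theorem 7 of Cuturi et al. (2005). Their Theorem 6 is the case where $\kappa$ is a Euclidean dot product.

**Theorem 2** *Let $\kappa$ be a p.d. kernel on a set $\mathcal X$ and let $\eta>0$. For $\mu,\mu'\in\mathrm{Mol}^1_+(\mathcal X)$, choose an admissible base $\gamma$ of $\frac{\mu+\mu'}2$, of length $d$, and put*

$$k^\eta_\kappa(\mu,\mu')=\frac1{\det\left(\frac1\eta\tilde{\mathcal K}_\gamma\Delta_\gamma+I_d\right)}.$$

*This value does not depend on the choice of $\gamma$, and $k^\eta_\kappa$ is a p.d. kernel on $\mathrm{Mol}^1_+(\mathcal X)$.*

**Proof** Let $\mu_1,\dots,\mu_N\in\mathrm{Mol}^1_+(\mathcal X)$, and let $\mathcal Y$ be the finite union of their supports. Let $Z=(Z(x))_{x\in\mathcal Y}$ be a centered Gaussian vector with $\mathbb E\,Z(x)Z(y)=\kappa(x,y)/\eta$, viewed as a random function on $\mathcal Y$.

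Take any probability measure $m$ on $\mathcal Y$ and any admissible base $\gamma=(x_i,a_i)_{i=1}^d$ of $m$. The Gaussian vector

$$W=\Big(\sqrt{a_i}\,\big(Z(x_i)-m[Z]\big)\Big)_{i=1}^d=\Delta_\gamma^{1/2}P_\gamma\,\big(Z(x_i)\big)_{i=1}^d$$

has covariance $\frac1\eta\Delta_\gamma^{1/2}\tilde{\mathcal K}_\gamma\Delta_\gamma^{1/2}$, which is conjugate through $\Delta_\gamma^{1/2}$ to $\frac1\eta\tilde{\mathcal K}_\gamma\Delta_\gamma$. By (1), we have $m[(Z-t)^2]=\|W\|^2+(t-m[Z])^2$. Lemma 1 and the identity $\int_{\mathbb R}e^{-(t-m[Z])^2/2}dt=\sqrt{2\pi}$ thus give

$$\det\Big(\tfrac1\eta\tilde{\mathcal K}_\gamma\Delta_\gamma+I_d\Big)^{-1/2}=\mathbb E\,e^{-\|W\|^2/2}=\frac1{\sqrt{2\pi}}\;\mathbb E\int_{\mathbb R}e^{-\frac12m[(Z-t)^2]}\,dt. \tag{2}$$

The right-hand side does not involve $\gamma$, so $k_\kappa^\eta$ is well defined and symmetric.

Now take $m=\frac{\mu_i+\mu_j}2$, and multiply (2) by the same identity for an independent copy $Z'$ of $Z$. The exponent is linear in $m$, so the integrand splits into a factor for $\mu_i$ and a factor for $\mu_j$. Each of these integrals is finite by (2), and summing them with real coefficients $c_ic_j$ yields

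$$\sum_{i,j=1}^Nc_ic_j\,k^\eta_\kappa(\mu_i,\mu_j)=\frac1{2\pi}\,\mathbb E\iint_{\mathbb R^2}\left(\sum_{i=1}^Nc_i\,e^{-\frac14\mu_i\left[(Z-t)^2+(Z'-t')^2\right]}\right)^{2}dt\,dt'\ \ge\ 0. \tag{3}$$

■

## 4. Integral Representation and the Euclidean Case

The proof of the theorem is complete. This section records what else follows from Equation (2).

### 4.1 An Exact Mixture of Semicharacters

For fixed $Z$ and $t$, the map $m\mapsto e^{-\frac12m[(Z-t)^2]}$ sends the null measure to $1$ and sums of measures to products. It is thus a *semicharacter* of the semigroup of finite measures on $\mathcal Y$ (Berg et al., 1984). Cuturi et al. (2005, Sections 6 and 7) study mixtures of semicharacters and relate them to the IGV through Laplace's approximation. Equation (2) gives an exact mixture for the regularized kernel. Its mixing measure has infinite mass because $t$ ranges over $\mathbb R$, but the integral converges for every probability measure $m$.

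The second copy of $Z$ in (3) serves only to pass from the exponent $-\frac12$ to $-1$. With $r$ independent copies, the same computation shows that $(k_\kappa^\eta)^{r/2}$ is p.d. for every integer $r\ge1$.

### 4.2 Measures with Finite Second Moments

The original proof also covers non-molecular measures on $\mathbb R^n$, with or without regularization (Cuturi et al., 2005, Proposition 3 and Section 4.2). Our argument does so as well. We write $\Sigma(m)=m[xx^\top]-m[x]m[x]^\top$ for the variance matrix of $m$.

**Proposition 3** *For every $\eta>0$, the kernel $\det\big(\frac1\eta\Sigma(\frac{\mu+\mu'}2)+I_n\big)^{-1}$ is p.d. on Borel probability measures on $\mathbb R^n$ with finite second moments. The kernel $1/\det\Sigma(\frac{\mu+\mu'}2)$ is p.d. on those among them whose variance matrix is invertible.*

**Proof** Let $g$ be standard normal in $\mathbb R^n$, and set $Z(x)=g^\top x/\sqrt\eta$ and $W=\Sigma(m)^{1/2}g/\sqrt\eta$. Then $W$ has covariance $\frac1\eta\Sigma(m)$, and $\|W\|^2=m[(Z-m[Z])^2]$. Hence (2) holds with $\det(\frac1\eta\Sigma(m)+I_n)^{-1/2}$ on the left, and (3) follows as before.

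For the second claim, let $m=\frac{\mu+\mu'}2$. For $y\neq0$ and $t=m[y^\top x]$, Equation (1) gives

$$y^\top\Sigma(m)y\ \ge\ \tfrac12\mu\big[(y^\top x-t)^2\big]\ \ge\ \tfrac12\,y^\top\Sigma(\mu)y\ >\ 0,$$

so $\Sigma(m)$ is invertible. Thus $1/\det\Sigma(m)$ is the pointwise limit, as $\eta\to0$, of the p.d. kernels $\eta^{-n}\det(\frac1\eta\Sigma(m)+I_n)^{-1}$, and is p.d. ■

## 5. Conclusion

The positive definiteness of the kernelized IGV follows from the single identity (2), whose proof needs only the basic properties of Gaussian vectors and the one-dimensional Gaussian integral. Treating $\kappa$ as a covariance removes the Euclidean stage of the original proof, the transfer from variance to Gram matrices and the Hilbert space embedding. Integrating over the center removes the negative definiteness computation and Schoenberg's theorem. The same identity shows that the kernel is independent of the admissible base, and it provides explicit features for any finite family of measures.
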